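\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\sL}{\mathfrak L}
\newcommand{\E}{\mathbb E}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\kl}{\mathrm{KL}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Optimization of Additive Functions with Noisy Observations:\\ Local Minimax Rates without Knowing the Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study global minimization of a non-convex function of $d$ variables from $n$ noisy evaluations, when the function is a sum of smooth low-dimensional terms and it is not known which variables matter or which of them interact. If the variables fall into non-interacting blocks of bounded size, we determine the local minimax rate at \emph{every} reference function, for every order of smoothness and every noise level including zero, up to logarithmic factors in $n$ and $d$. No regularity of level sets is assumed. The rate obeys a direct sum law: the blocks' costs of resolving their level sets add up, while the cost of overcoming the noise is paid only once. A single polynomial-time algorithm attains this rate without knowing the decomposition, the relevant variables, the noise level or the reference function. The lower bound holds for algorithms that know all four. We also obtain matching bounds for unknown connected interaction graphs of bounded degree, under growth conditions on the reference function. These results answer the question of Wang, Balakrishnan and Singh of whether additive structure can remove the curse of dimensionality from their local minimax theory.
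\end{abstract}

\section{Introduction}

An analyst wants to minimize an unknown function $f:[0,1]^d\to\mathbb R$. She chooses points $x_1,\ldots,x_n$ one after another, observes
\begin{equation}
y_t=f(x_t)+\sigma w_t,\qquad w_t\overset{i.i.d.}{\sim}\mathcal N(0,1),\quad \sigma\ge0,
\label{eq:model}
\end{equation}
and reports a point $\hat x_n$. Her error is $\sL(\hat x_n;f):=f(\hat x_n)-f^*$, where $f^*:=\min f$.

Wang, Balakrishnan and Singh \cite{wbs} explained the benefit of active queries in this problem by a local minimax analysis. Near an $\alpha$-H\"older reference function whose $\epsilon$-level sets are regular and have volume $\epsilon^\beta$, the optimal error is about $n^{-\alpha/(2\alpha+d-\alpha\beta)}$. Both this exponent and the constants deteriorate quickly with $d$. The first problem they leave open is to remove this dependence by using additive structure. They also ask about heterogeneous growth of level sets and about efficient algorithms.

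Suppose that $f$ is a sum of $m$ functions of disjoint blocks of at most $r$ variables, with $r$ fixed and $m$ large. Two obstacles appear. First, only the sum is observed. Working on one block at a time divides the budget by $m$, and working on all of them at once makes each block a source of noise for the others. Second, the blocks are rarely known. There are exponentially many decompositions, so one cannot try them all. Nor is it enough to learn the decomposition first and optimize afterwards: an interaction may be confined to a tiny region, and searching the whole domain for it gives up the gain of a local analysis.

We show that both obstacles can be overcome, and we find the resulting rate. Our contributions are the following.
\begin{enumerate}
\item We give a formula $R_n(f_0)$ for the local minimax rate at every reference function with bounded blocks (Eq.~(\ref{eq:rate})). Terms may overlap inside a block, and different blocks may have unrelated level sets. For $m$ blocks of $r$ variables with growth exponent $\beta<r/\alpha$ it reads
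\begin{equation}
R_n(f_0)\asymp m\left[\Big(\frac{\sigma^2}{n}\Big)^{\frac{\alpha}{2\alpha+r-\alpha\beta}}+\Big(\frac mn\Big)^{\frac{\alpha}{r-\alpha\beta}}\right].
\label{eq:poly}
\end{equation}
The first term is what one would get if \emph{every block had all $n$ noisy queries to itself}. The second is what one would get by sharing $n$ \emph{noiseless} queries among the blocks.

\item We design a polynomial-time algorithm that attains $R_n(f_0)$ up to logarithms, given only the smoothness parameters and the bound $r$ (Theorem~\ref{thm:upper}). The ambient dimension enters the error only through $\log d$.

\item We prove a matching lower bound for algorithms that know both the decomposition and $f_0$ (Theorem~\ref{thm:lower}). It remains valid for noiseless observations. Knowledge of the decomposition is therefore worth at most logarithmic factors, at every reference function. Passive queries lose a power of $n$ (Theorem~\ref{thm:passive}).

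\item We extend both bounds to unknown connected interaction graphs of bounded degree, such as chains and lattices (Theorem~\ref{thm:graph}). Here we need growth conditions, which are imposed on the reference function only.
\end{enumerate}

\subsection{Related Work}

Packing numbers of near-optimal sets have been used to measure the difficulty of unstructured problems since \cite{ksu,bmss}, and \cite{wbs} treated higher-order smoothness. Recent work sharpens instance-dependent bounds for Lipschitz functions \cite{pp,zhao} and revisits the worst case over H\"older classes \cite{paquier}. These results concern a fixed, small dimension.

Additive models are a standard route to high-dimensional Bayesian optimization \cite{kandasamy,rolland}. The regret bounds in those papers take the decomposition as given and do not improve with the geometry of the level sets. Unknown decompositions have been fitted by sampling from a posterior \cite{gardner} or replaced by random ones \cite{ziomek}. Akhavan and Tsybakov \cite{at} study additive functions that are strongly convex or satisfy the Polyak--\L ojasiewicz condition. We know of no earlier local minimax rate for non-convex additive models with the right dependence on the number of terms, even for a known decomposition.

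In regression, a component of an additive model with a fixed number of terms can be estimated as well as if the other components were known \cite{stone,hkm}. The idea that many quantities can share one noise cost goes back to weighing designs \cite{hotelling}. Interactions have been detected from point queries in \cite{hw,tv}, with the aim of recovering the structure. Our algorithm need not recover it, and we assume no lower bound on the strength of an interaction.

Several of our tools are borrowed. The elimination epochs follow \cite{wbs}. We use the anchored decomposition \cite{kuo}, and we recover sparse Boolean polynomials \cite{stobbe} by a form of iterative hard thresholding \cite{bd}. Our modulus $\omega_j$ is a non-convex relative of the one in \cite{zhu}. Hiding a spike behind a Gaussian background is a standard device in lower bounds for adaptive sparse recovery \cite{pw}. The new steps are a procedure that fits all affordable interactions at once at the direct sum cost, and an accounting which shows that it is safe to ignore the others.

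\section{Background and Notation}

Distances $\|\cdot\|$ and diameters are taken in $\ell_\infty$. For $e\subseteq[d]$ we write $x_e=\pi_ex$ for the coordinates of $x$ in $e$. Fix $\alpha>0$ and put $k=\lceil\alpha\rceil$. The H\"older norm of a function on a unit cube is
\[
\|g\|_\alpha:=\sum_{|\upsilon|\le k-1}\|D^\upsilon g\|_\infty+\sum_{|\upsilon|=k-1}\sup_{x\ne x'}\frac{|D^\upsilon g(x)-D^\upsilon g(x')|}{\|x-x'\|^{\alpha-k+1}}.
\]
In particular $|g(x)-g(x')|\le\|g\|_\alpha\|x-x'\|^{\min(\alpha,1)}$. We assume $n\ge2$ and set $\Lambda:=\log(3nd)$. Constants $c,C,C_1,\ldots$ depend only on $\alpha$ and on the parameters $r,M,\kappa,K$ introduced below. They never depend on $n$, $d$, $\sigma$, the decomposition or the function.

\subsection{Query Models and Additive Structures}

An \emph{active} algorithm chooses each $x_t$ from earlier observations and independent internal randomness. A \emph{passive} algorithm receives i.i.d.\ uniform points.

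\begin{definition}
A \emph{structure} is a nonempty family $\cE$ of nonempty subsets of $[d]$, called \emph{terms}, that is closed under taking nonempty subsets. Its function class is
\[
\cF_\cE(M):=\Big\{f=\sum_{e\in\cE}f_e(x_e):\ \|f_e\|_\alpha\le M\text{ for all }e\in\cE\Big\}.
\]
Variables that lie in some term are \emph{relevant}. We write $i\sim j$ if $\{i,j\}\in\cE$, so that $i\sim i$ for relevant $i$. The connected components $B_1,\ldots,B_m$ of this graph on the relevant variables are the \emph{blocks}.
\end{definition}

For $f\in\cF_\cE(M)$ we write $f_j:=\sum_{e\subseteq B_j}f_e$ and $f_j^*:=\min f_j$. The error $\sL(x;f)$ is the sum of the \emph{block errors} $f_j(x_{B_j})-f_j^*$.

\subsection{Local Minimax Rates}

Following \cite{wbs}, we measure performance uniformly over a neighborhood of a reference function $f_0=\sum_ef_{0,e}$. For $M\ge1$ and $\varepsilon\ge0$ let
\begin{equation}
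\cU_n(f_0,\varepsilon):=\Big\{f\in\cF_\cE(M):\ \sum_{e\in\cE}\Big(\|f_e-f_{0,e}\|_\infty-\frac{\sigma}{\sqrt n}\Big)_+\le\varepsilon\Big\}.
\label{eq:nbhd}
\end{equation}
As in \cite{wbs}, the radius $\varepsilon$ in the lower bounds is of the order of the rate itself. The allowance $\sigma/\sqrt n$ is used only for rates faster than $n^{-1/2}$. In the upper bounds the algorithm is told none of $\cE,f_0,\sigma,\varepsilon$. In the lower bounds it is told all of them.

\section{Main Results}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] Every variable $i$ has at most $r$ neighbors $j\sim i$, itself included, and $f_0\in\cF_\cE(2^{-r})$.
\item[(A2)] Every block has at most $r$ variables.
\end{enumerate}
The value $2^{-r}$ only fixes the unit of measurement. Under (A1), a term $e$ has at most $r$ elements and is contained in at most $2^{r-|e|}$ terms. Under (A2) we also have $\|f_{0,j}\|_\alpha\le1$. We drop (A2) in Section~\ref{sec:graph}.

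Let $L_j(a):=\{x\in[0,1]^{B_j}:f_{0,j}(x)\le f_{0,j}^*+a\}$. A smooth bump of height $a\in(0,1]$ has width about $a^{1/\alpha}$. Two quantities describe what such a bump can do in block $j$:
\begin{align*}
N_j(a)&:=\max_{e\in\cE,\,e\subseteq B_j}\ \max\big\{|W|:W\subseteq\pi_eL_j(a),\ \|w-w'\|\ge a^{1/\alpha}\text{ for distinct }w,w'\in W\big\},\\
\omega_j(a)&:=\max\big\{\epsilon\in[0,a]:\ \diam L_j(\epsilon)\ge\epsilon\,a^{1/\alpha-1}\big\}.
\end{align*}
The first counts the places where the bump could hide, and the second is the error it could cause. The maximum defining $\omega_j$ is attained because $\diam L_j(\cdot)$ is nondecreasing. We have $\omega_j(a)=a$ if and only if $N_j(a)\ge2$. This always holds when $a=1$ or $\alpha\le1$.

For real $n>0$, call a pair $(a,J)$ with $a\in(0,1]$ and $\emptyset\ne J\subseteq[m]$ \emph{$n$-hard} if
\begin{equation}
\max\Big\{|J|,\ \frac{\sigma^2}{a^2}\Big\}\cdot\min_{j\in J}N_j(a)\ \ge\ n.
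\label{eq:hard}
\end{equation}
Our rate, with $\sup\emptyset=0$, is the nonincreasing function of $n$ given by
\begin{equation}
R_n(f_0):=\sup\Big\{\sum_{j\in J}\omega_j(a):\ (a,J)\text{ is $n$-hard}\Big\}.
\label{eq:rate}
\end{equation}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Fix $\alpha>0$, $r\ge1$, $M\ge1$ and $\kappa>0$, and let $\mu:=n/(C\Lambda^8)$ for a large constant $C$. There is an active algorithm, depending only on these parameters and on $n$ and $d$, that makes at most $n$ queries, runs in time polynomial in $n$ and $d$, and has the following property. For all $\sigma,\varepsilon\ge0$, all $(\cE,f_0)$ satisfying (A1) and (A2), and all $f\in\cU_n(f_0,\varepsilon)$,
\[
\Pr_f\Big[\sL(\hat x_n;f)>C\big(\Lambda R_\mu(f_0)+\varepsilon+n^{-\kappa}\big)\Big]\le\frac1n.
\]
\end{theorem}

\begin{remark}
Condition (\ref{eq:hard}) expresses the direct sum law. Consider a group $J$ of blocks that each have $N$ relevant cells at accuracy $a$. Resolving the group costs about $|J|N+\sigma^2N/a^2$ queries. Treating its blocks one at a time would multiply the second term by $|J|$ as well.
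\end{remark}

\begin{remark}
For one unrestricted block with $\sigma=1$ and regular level sets, $N_1(a)$ is of the order of $a^{-d/\alpha}\operatorname{vol}L_1(a)$, and (\ref{eq:rate}) becomes the rate of \cite{wbs}. Formula (\ref{eq:rate}) also covers irregular level sets and rates faster than $n^{-1/2}$.
\end{remark}

\begin{proposition}\label{prop:examples}
Let $n\ge\max\{Cm,\sigma^2\}$. The hypotheses below are uniform in $j$, and constants may depend on their implied constants.
\begin{enumerate}
\item[(a)] If $N_j(a)\asymp a^{\beta-r/\alpha}$ on $(0,1]$ with $0\le\beta<r/\alpha$, then (\ref{eq:poly}) holds.
\item[(b)] If $\alpha\ge2$ and $f_{0,j}(x)-f_{0,j}^*\asymp\|x-x_j^*\|^2$ for some points $x_j^*$, then $R_n(f_0)\asymp m(\sigma^2/n)^{(\alpha-1)/\alpha}$.
\end{enumerate}
\end{proposition}

Part (a) with $\beta=0$ is the worst case. Part (b) has the exponent of Polyak and Tsybakov \cite{pt} for strongly convex functions, although no convexity is assumed.

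\subsection{Lower Bounds}

In all lower bounds $M$ is a sufficiently large constant, as it is in \cite{wbs}.

\begin{theorem}\label{thm:lower}
Let $\sigma\ge0$, let $(\cE,f_0)$ satisfy (A1) and (A2), and put $\varepsilon_n:=R_{Cn\log n}(f_0)$. For every active algorithm with $n$ queries,
\[
\sup_{f\in\cU_n(f_0,C\varepsilon_n)}\Pr_f\big[\sL(\hat x_n;f)\ge c\,\varepsilon_n\big]\ge\frac1{32}.
\]
\end{theorem}

Since $\varepsilon_n\le R_\mu(f_0)$, Theorem~\ref{thm:upper} bounds the error on the same neighborhood by $C(\Lambda R_\mu(f_0)+n^{-\kappa})$. The two bounds differ by logarithmic factors in the budget and in the error, and by an arbitrarily high power of $1/n$. Passive algorithms cannot use the growth of the level sets in this way.

\begin{theorem}\label{thm:passive}
Assume (A1) and $\sigma>0$, and suppose that every block is a term with exactly $r$ variables. Let $a:=c\min\{1,\sigma^2/n\}^{\alpha/(2\alpha+r)}$ and $s:=|\{j:N_j(a)\ge2\}|$. Every passive algorithm has $\Pr_f[\sL(\hat x_n;f)\ge sa]\ge1/32$ for some $f\in\cU_n(f_0,Csa)$.
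\end{theorem}

\subsection{Connected Structures}\label{sec:graph}

When blocks are large, a local perturbation can move the minimizer in many coordinates at once. We control this effect by a condition on the reference function.
\begin{enumerate}
\item[(A3)] There are $K\ge1$ and a minimizer $x^0$ of $f_0$ such that, with $\Delta_i(z):=f_0(z,x^0_{-i})-f_0^*$,
\[
K^{-1}\sum_i\Delta_i(x_i)\le f_0(x)-f_0^*\le K\sum_i\Delta_i(x_i)\qquad\text{for all }x.
\]
\end{enumerate}

\begin{example}
Condition (A3) holds if $f_0$ has an interior minimizer and the eigenvalues of its Hessian lie between two positive constants. It also holds for $f_0(x)=\sum_iV(x_i)+\sum_{i\sim j}W(x_i,x_j)$, where $V$ is any potential with minimum zero, possibly with many wells, and $0\le W(z,z')\le C(V(z)+V(z'))$.
\end{example}

Let $N^\circ_i(a)$ be the largest number of points of $\{\Delta_i\le a\}$ with mutual distances at least $a^{1/\alpha}$. Set $N_e^\circ:=\prod_{i\in e}N_i^\circ$ and
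\[
R^\circ_n(f_0):=\sup\Big\{a|J|:\ a\in(0,1],\ \emptyset\ne J\subseteq\cE,\ \max\{|J|,\sigma^2/a^2\}\min_{e\in J}N^\circ_e(a)\ge n\Big\}.
\]

\begin{theorem}\label{thm:graph}
Assume (A1) and (A3).
\begin{enumerate}
\item[(a)] An algorithm depending only on $n,d,\alpha,r,M,\kappa,K$ satisfies the query and error bounds of Theorem~\ref{thm:upper} with $R^\circ$ in place of $R$. It runs in polynomial time if the interaction graph has bounded treewidth.
\item[(b)] If $N_i^\circ(a)\ge2$ for all relevant $i$ and all $a\in(0,1]$, then the conclusion of Theorem~\ref{thm:lower} holds with $R^\circ$ in place of $R$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) is automatic if $\alpha\le1$, or if $\alpha\le2$ and $x^0$ is interior. In both cases $\Delta_i(z)\le|z-x_i^0|^\alpha$.

\section{Our Algorithm}

The algorithm works in epochs $\tau=1,\ldots,T$, where $T:=\lceil\log_4(dn^\kappa)\rceil$. Epoch $\tau$ has accuracy and mesh
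\[
a_\tau:=4^{-\tau},\qquad h_\tau:=1/\lceil a_\tau^{-1/\alpha}\rceil\in[a_\tau^{1/\alpha}/2,\ a_\tau^{1/\alpha}].
\]
Candidates lie in $G^d$. Here $G\subseteq[0,1]$ is a uniform grid of polynomial size whose spacing, raised to the power $\min(\alpha,1)$, is at most $a_T/(2^rM)$.

Each epoch estimates every possible interaction that is affordable on the current candidate set, and then \emph{acts as if all the others were zero}. It may therefore discard the true minimizer. The analysis shows that the resulting loss is comparable to the loss that an informed analyst must also accept.

\subsection{Sparse Recovery on the Boolean Cube}

Let $F=\sum_{|e|\le r}\theta_e\chi_e$ be a polynomial on $\{-1,1\}^d$, where $\chi_e(\xi)=\prod_{i\in e}\xi_i$ and $|\theta_e|\le H$. It is observed with $\mathcal N(0,\sigma^2)$ noise. Write $\mathrm{MoM}$ for the median of $q$ sample means, each over $b$ samples, with $q$ odd.

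The routine $\textsc{Recover}(F,\eta,b)$ starts from $\hat\theta=0$. It performs one round for each $\lambda=2^l\eta,\ldots,2\eta,\eta$, where $l\ge0$ is the least integer with $2^l\eta\ge H$:
\begin{enumerate}
\item Query $F$ at $qb$ fresh uniform points $\xi$. Subtract $\sum_e\hat\theta_e\chi_e(\xi)$ from the responses to get residuals $Y$.
\item Abort if $\mathrm{MoM}(Y^2)>b\lambda^2/8$.
\item Put $\tilde\theta_e:=\hat\theta_e+\mathrm{MoM}(Y\chi_e)$, and update $\hat\theta_e:=\tilde\theta_e\,\mathbb I[|\tilde\theta_e|>2\lambda]$ for all $|e|\le r$.
\end{enumerate}

\begin{lemma}\label{lem:recover}
Let $b\ge16\cdot9^r$. Outside an event of probability at most $2(l+1)(d+1)^re^{-q/8}$, the following hold.
\begin{enumerate}
\item[(i)] If the routine does not abort, then $|\hat\theta_e-\theta_e|\le\min\{|\theta_e|,3\eta\}$ for all $e$.
\item[(ii)] The routine does not abort if $\sigma^2+\sum_e\min\{\theta_e^2,\eta^2\}\le b\eta^2/432$.
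\end{enumerate}
\end{lemma}

Part (i) needs no sparsity, and it implies that a zero coefficient is always reported as zero. We take $H=Cd$ and $q\asymp C\Lambda$ with $C$ large.

\subsection{Fitting the Affordable Terms}

For an \emph{anchor} $o\in[0,1]^d$ and nonempty $e\subseteq[d]$, define
\[
g_e(x_e):=\sum_{e'\subseteq e}(-1)^{|e\setminus e'|}f(x_{e'},o_{-e'}).
\]
Only the components $f_{e'}$ with $e'\supseteq e$ survive in this alternating sum. Hence $g_e\equiv0$ for $e\notin\cE$, and $\|g_e\|_\alpha\le2^rM$. Also $g_e(x_e)=0$ whenever $x_i=o_i$ for some $i\in e$, and M\"obius inversion gives $f=f(o)+\sum_{e\in\cE}g_e$.

The routine \textsc{Fit} takes an anchor, an accuracy $a\in[a_T,1]$, and a finite set of nodes $Z=\prod_QZ_Q$. The product is over a partition of $[d]$ into \emph{clusters} $Q$ of size at most $r$. For $1\le|e|\le r$, let $Z_e:=\pi_eZ$ and call $p_e:=|Z_e|$ the \emph{price} of $e$. Prices are monotone under inclusion.

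To draw a \emph{random node} $z\in Z$, treat the clusters independently. In cluster $Q$, choose a uniform subset $e'\subseteq Q$ and a uniform point of $\pi_{e'}Z_Q$, and extend it in any way to a point of $Z_Q$. Since $e$ meets at most $r$ clusters,
\begin{equation}
\Pr[z_e=w]\ge2^{-r^2}/p_e\qquad\text{for all }w\in Z_e.
\label{eq:design}
\end{equation}
For $\xi\in\{-1,1\}^d$, let $z^\xi$ have coordinate $z_i$ if $\xi_i=1$ and $o_i$ otherwise. Let $u_e(\xi):=\prod_{i\in e}(1+\xi_i)/2$.

Put $\bar n:=n/(C\Lambda^7)$. For each power of two $P\le\bar n/(16\cdot9^r)$, \textsc{Fit} makes a separate \emph{attempt}, with stages $p=1,2,4,\ldots,P$. Stage $p$ is as follows.
\begin{enumerate}
\item Draw $\lceil C\Lambda\rceil p$ random nodes. For each of them, run $\textsc{Recover}(F_z,\eta_p,\lfloor\bar n/p\rfloor)$, where
\[
F_z(\xi):=f(z^\xi)-\sum_{e:\,p_e\le p/2}\hat g_e(z_e)u_e(\xi),\qquad \eta_p:=a\sqrt{p/P}.
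\]
\item For each $e$ with $p/2<p_e\le p$ and each $w\in Z_e$, take the first drawn node with $z_e=w$. From its output $\hat\theta$, set $\hat g_e(w):=2^{|e|}\sum_{e'\supseteq e}(-1)^{|e'\setminus e|}\hat\theta_{e'}$.
\end{enumerate}
An attempt fails if a call aborts or a required node is missing. \textsc{Fit} returns the estimates of the successful attempt with the largest $P$. The sets $e$ with $p_e\le P$ are then called \emph{covered}. If no attempt succeeds, nothing is covered. Uncovered sets receive $\hat g_e:=0$.

Cheap terms are fitted more accurately than $a$. This is what keeps their combined residual from masking the expensive terms.

\begin{lemma}\label{lem:fit}
Assume (A1) and $f\in\cF_\cE(M)$, and let $\nu:=c\bar n$. \textsc{Fit} makes at most $C\Lambda^5\bar n$ queries. With probability at least $1-1/(2nT^2)$:
\begin{enumerate}
\item[(i)] $\hat g_e\equiv0$ for all $e\notin\cE$;
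\item[(ii)] $|\hat g_e-g_e|\le3\cdot2^ra$ on $Z_e$ for all covered $e$;
\item[(iii)] a term $e\in\cE$ is covered if $p_e\sigma^2/a^2\le\nu$ and $\sum_{e'\in\cE}\min\{p_{e'},p_e\}\le\nu$.
\end{enumerate}
\end{lemma}

The sum in (iii) runs over the true terms only. Interactions that are absent cost nothing.

\subsection{Interpolation and Elimination}

In epoch $\tau$, divide each unit cube into closed cells of side $h_\tau$. The \emph{nodes} of a cell are its points with coordinates in $(h_\tau/k)\mathbb Z$. Let $I_\tau$ be cellwise interpolation at the nodes by polynomials of degree at most $k$ in each variable. Put $\psi(v):=\min\{1,v\}$ if $\alpha>1$, and $\psi\equiv1$ otherwise.

\begin{lemma}\label{lem:interp}
Let $g$ be a function of at most $r$ variables with $\|g\|_\alpha\le2^{r+1}M$. Let $U$ be a union of cells, and suppose $|\hat g-g|\le3\cdot2^ra_\tau$ at their nodes. Then $E:=I_\tau\hat g-g$ satisfies, for all $x,x'\in U$,
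\[
|E(x)|\le C_1a_\tau,\qquad|E(x)-E(x')|\le C_1a_\tau\psi(\|x-x'\|/h_\tau).
\]
\end{lemma}

\paragraph{Algorithm 1.} Start with singleton clusters $Q$ and candidate sets $S_Q=G$. For $\tau=1,\ldots,T$:
\begin{enumerate}
\item Let $Z_Q$ consist of the nodes of all cells that meet $S_Q$. Run \textsc{Fit} with anchor $0$ and accuracy $a_\tau$.
\item Whenever $\hat g_e\not\equiv0$, merge the clusters that meet $e$. The candidate set of a merged cluster is the product of the old ones. If a cluster exceeds size $r$, stop and output any point.
\item For each cluster, let $\hat x_Q$ minimize $\hat f_Q:=\sum_{\emptyset\ne e\subseteq Q}I_\tau\hat g_e$ over $S_Q$, and update
\begin{equation}
S_Q:=\big\{x\in S_Q:\ \hat f_Q(x)-\hat f_Q(\hat x_Q)\le2^rC_1a_\tau\psi(\|x-\hat x_Q\|/h_\tau)\big\}.
\label{eq:elim}
\end{equation}
\end{enumerate}
At the end, output any point of $\prod_QS_Q$.

\subsection{Re-anchoring for Connected Structures}

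In a connected graph an early mistake can spread, so we do not make eliminations permanent. Let $A_0$ be a large constant.

\paragraph{Algorithm 2.} Start from any $o\in G^d$, perform the following \emph{sweep} $2T$ times, and output $o$.
\begin{enumerate}
\item Set $S_i:=G$ for all $i$ and $\hat f_e:=0$ for all $e$.
\item For $\tau=1,\ldots,T$, run \textsc{Fit} with anchor $o$, accuracy $a_\tau$, singleton clusters, and the nodes of the cells that meet the sets $S_i$. For each covered $e$, overwrite $\hat f_e$ on $\prod_{i\in e}S_i$ by $I_\tau\hat g_e$. Then set
\[
S_i:=\{o_i\}\cup\{z\in S_i:I_\tau\hat g_{\{i\}}(z)\le A_0a_\tau\}
\]
if $\{i\}$ is covered, and $S_i:=\{o_i\}$ otherwise.
\item Replace $o$ by a minimizer of $\hat f:=\sum_e\hat f_e$ over $G^d$.
\end{enumerate}

Each algorithm calls \textsc{Fit} at most $2T^2\le C\Lambda^2$ times. With a large constant in $\bar n$, it therefore makes at most $n$ queries. With probability at least $1-1/n$ the conclusions of Lemma~\ref{lem:fit} hold in all calls, and we analyze both algorithms on this event.

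All steps involve polynomially many sets $e$ and points of $G^e$, except for step 3 of Algorithm 2. By Lemma~\ref{lem:fit}(i), the fitted interaction graph is a subgraph of the true one. For bounded treewidth that step can therefore be done by dynamic programming.

\section{Proofs of main theorems}

\subsection{Proof of Lemma \ref{lem:recover}}

Condition on the past at the start of a round, and let $v:=\E Y^2=\sigma^2+\|\hat\theta-\theta\|_2^2$. The residual is a polynomial of degree at most $r$ plus independent Gaussian noise, so Lemma~\ref{lem:bonami} gives $\E Y^4\le9^rv^2$. By Lemma~\ref{lem:mom} and a union bound, outside the stated event every round satisfies
\[
|\mathrm{MoM}(Y^2)-v|\le v/2,\qquad\max_e|\tilde\theta_e-\theta_e|\le2\sqrt{v/b}.
\]
If the round does not abort, then $v\le b\lambda^2/4$, and so $|\tilde\theta_e-\theta_e|\le\lambda$. A retained coefficient has $|\theta_e|>\lambda$, and a deleted one has $|\theta_e|\le3\lambda$. After the round we thus have $|\hat\theta_e-\theta_e|\le\min\{|\theta_e|,3\lambda\}$. This proves (i).

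It follows that every round starts with $|\hat\theta_e-\theta_e|\le\min\{|\theta_e|,6\lambda\}$. For the first round this uses $\lambda\ge H$. The hypothesis of (ii) remains true when $\eta$ is replaced by any $\lambda\ge\eta$. Hence $v\le36b\lambda^2/432$ and $\mathrm{MoM}(Y^2)\le b\lambda^2/8$, which proves (ii).\qed

\subsection{Proof of Lemma \ref{lem:fit}}

There are $O(\Lambda^2)$ stages in all attempts together. A stage makes $O(\Lambda p)$ calls, each with $O(\Lambda)$ rounds of $O(\Lambda\bar n/p)$ queries. This gives the query bound. By (\ref{eq:design}), Lemma~\ref{lem:recover} and a union bound, with the stated probability no node is missing and Lemma~\ref{lem:recover} holds for every call whose coefficients are bounded by $H$. We work on this event.

Fix an attempt. We show by induction over the stages that the estimates made in stage $p$ vanish for $e\notin\cE$ and satisfy
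\begin{equation}
|\hat g_e-g_e|\le3\cdot2^r\eta_p\quad\text{on }Z_e.
\label{eq:stage}
\end{equation}
We have $F_z=f(o)+\sum_{e\ne\emptyset}c_eu_e$, where $c_e=(g_e-\hat g_e)(z_e)$ if $p_e\le p/2$ and $c_e=g_e(z_e)$ otherwise. By the induction hypothesis, $c_e=0$ for $e\notin\cE$ and $|F_z|\le Cd=H$. For nonempty $e$, the two expansions of $F_z$ are related by
\[
\theta_e=\sum_{e'\supseteq e}2^{-|e'|}c_{e'},\qquad c_e=2^{|e|}\sum_{e'\supseteq e}(-1)^{|e'\setminus e|}\theta_{e'}.
\]
If $e\notin\cE$, then no superset of $e$ is a term. So $\theta_{e'}=\hat\theta_{e'}=0$ for all $e'\supseteq e$, and $\hat g_e=0$. If $e\in\cE$, at most $2^{r-|e|}$ supersets contribute, each with error at most $3\eta_p$. This proves (\ref{eq:stage}), and with it (i) and (ii).

For (iii), we claim that in stage $p$ every term satisfies
\[
\min\{c_e^2,\eta_p^2\}\le Ca^2\min\{p_e,P\}/P.
\]
If $p_e>p/2$, this follows from the definition of $\eta_p$. Otherwise $e$ was estimated in a stage $p'<2p_e$, and it follows from (\ref{eq:stage}). Each term has at most $2^r$ subsets and at most $2^r$ supersets in $\cE$. Counting the empty set separately, we obtain
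\[
\sum_e\min\{\theta_e^2,\eta_p^2\}\le a^2+\frac{Ca^2}P\sum_{e\in\cE}\min\{p_e,P\}.
\]
Also $\lfloor\bar n/p\rfloor\eta_p^2\ge\bar na^2/(2P)$. By Lemma~\ref{lem:recover}(ii), the attempt succeeds whenever
\[
P+P\sigma^2/a^2+C\sum_{e\in\cE}\min\{p_e,P\}\le\bar n/864.
\]
Given a term $e$ as in (iii), let $P$ be the power of two in $[p_e,2p_e)$. The hypothesis implies $p_e\le\nu$, so the left side is at most $C'\nu$. For $\nu=c\bar n$ with $c$ small, this attempt is made and succeeds.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

A block that has lost its minimizer may develop high prices and crowd out other blocks. The next lemma limits this damage. It will be applied both to blocks and to terms.

\begin{lemma}\label{lem:count}
Consider finitely many items with integer prices in $[1,p_{\max}]$, and let $\varsigma\ge0$ and $\nu'>0$. Let $\mathcal S$ contain all but $u$ of the items. Let $\mathcal D\subseteq\mathcal S$ be such that every $j\in\mathcal D$ satisfies
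\[
p_j\varsigma>\nu'\qquad\text{or}\qquad\sum_i\min\{p_i,p_j\}>\nu'.
\]
If $|\mathcal D|>u$, then some $J$ with $\mathcal D\subseteq J\subseteq\mathcal S$ satisfies $\max\{|J|,\varsigma\}\min_{j\in J}p_j\ge\nu'/(2+2\log p_{\max})$.
\end{lemma}
\begin{proof}
Let $p$ be the least price in $\mathcal D$. If $p\varsigma>\nu'$, take $J=\mathcal D$. Otherwise $\sum_i\min\{p_i,p\}>\nu'$. Items outside $\mathcal S$ contribute at most $up$ to this sum, and items in $\mathcal S$ contribute at least $|\mathcal D|p>up$. With $J_s:=\{i\in\mathcal S:p_i\ge s\}$, we get
\[
\frac{\nu'}2<\sum_{i\in\mathcal S}\min\{p_i,p\}=\sum_{s=1}^p|J_s|\le(1+\log p)\max_{s\le p}s|J_s|.
\]
Every $J_s$ with $s\le p$ contains $\mathcal D$. Take one that attains the maximum.
\end{proof}

By Lemma~\ref{lem:fit}(i), every cluster of Algorithm 1 lies inside a block or is an irrelevant singleton. So block $j$ has a candidate set $S^j:=\prod_{Q\subseteq B_j}S_Q$, which never grows. Its price $p_j$ in an epoch is the largest price of its terms. All prices are polynomially bounded in $n$ and $d$.

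Let $\rho_j:=\|f_j-f_{0,j}\|_\infty$. Call block $j$ \emph{sound after epoch $\tau\ge1$} if $\rho_j\le a_\tau$ and all its terms were covered in epochs $1,\ldots,\tau$. Every block is sound after epoch $0$. Put $\bar a_\tau:=\min\{1,Aa_\tau\}$ for $\tau\ge0$, where $A$ is a large constant.

\begin{lemma}\label{lem:sound}
Suppose block $j$ is sound after epoch $\tau$. Then at that time $S^j\subseteq L_j(\bar a_\tau)$, and every point of $S^j$ has block error at most $C\omega_j(\bar a_\tau)+2a_T$. In epoch $\tau+1$ we have $p_j\le CN_j(\bar a_\tau)$.
\end{lemma}
\begin{proof}
The first two claims are trivial if $\bar a_\tau=1$. Assume therefore $\bar a_\tau=Aa_\tau$, and write $a=a_\tau$, $h=h_\tau$. Terms that meet two clusters after the merging step have $\hat g_e\equiv0$. By Lemmas~\ref{lem:fit}(ii) and~\ref{lem:interp}, the function $E:=\sum_{Q\subseteq B_j}\hat f_Q-f_j$ therefore satisfies
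\begin{equation}
|E(x)-E(x')|\le2^rC_1a\,\psi(\|x-x'\|/h)
\label{eq:incr}
\end{equation}
on the candidate set before elimination. The same holds in each earlier epoch with its own $a$ and $h$.

Let $x^*$ minimize $f_j$ on $G^{B_j}$, so that $f_j(x^*)\le f_j^*+a_T$. Suppose $x^*$ is a candidate at the start of one of these epochs. Replacing its $Q$-coordinates by $\hat x_Q$ gives another candidate $x'$, and $f_j(x')\ge f_j(x^*)$. By (\ref{eq:incr}), $x_Q^*$ passes the test (\ref{eq:elim}). So $x^*\in S^j$ after epoch $\tau$.

Let $x^0$ minimize $f_{0,j}$, and let $D:=\diam(S^j\cup\{x^0\})$ after elimination. The points $\hat x_Q$ are retained and $\hat f_Q(\hat x_Q)\le\hat f_Q(x_Q^*)$. Hence (\ref{eq:elim}) and (\ref{eq:incr}) give
\[
f_j(x)-f_j(x^*)\le(r+1)2^rC_1a\,\psi(D/h)\qquad\text{for }x\in S^j.
\]
Apply Lemma~\ref{lem:interp} to $g=f_j-f_{0,j}$ with $\hat g=0$, which is allowed because $\rho_j\le a$. It shows that $|g(x)-g(x^0)|\le C_1a\psi(D/h)$. So there is a constant $C_2\ge1$, independent of $A$, such that with $\epsilon:=C_2a\psi(D/h)$,
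\[
f_j(x)-f_j^*\le\epsilon+a_T\quad\text{and}\quad f_{0,j}(x)-f_{0,j}^*\le\epsilon+a_T\qquad\text{for }x\in S^j.
\]
For $A\ge2C_2$ this gives $S^j\subseteq L_j(Aa)$. It also gives the error bound if $\alpha\le1$ or if $\epsilon\le a_T$. In the remaining case $S^j\cup\{x^0\}\subseteq L_j(2\epsilon)$ and $\psi(v)\le v$, so
\[
\diam L_j(2\epsilon)\ge D\ge\frac{h\epsilon}{C_2a}\ge2\epsilon\,(Aa)^{1/\alpha-1},
\]
provided $A^{1-1/\alpha}\ge4C_2$. Since $2\epsilon\le Aa$, this means $2\epsilon\le\omega_j(Aa)$.

Finally, for each term $e\subseteq B_j$, the set $\pi_eL_j(\bar a_\tau)$ is covered by $N_j(\bar a_\tau)$ balls of radius $\bar a_\tau^{1/\alpha}\le Ch_{\tau+1}$. Each ball meets a bounded number of cells of epoch $\tau+1$, which bounds $p_e$.
\end{proof}

We now prove the theorem. Let $R:=R_\mu(f_0)$. If $\mu\le\max\{m,\sigma^2\}$, then $(1,[m])$ is $\mu$-hard, so $R=m$ and the claim is trivial. Assume $\mu>\max\{m,\sigma^2\}$. Let $\tau^*\ge1$ be the last epoch $\tau\le T$ with $\sigma^2/\bar a_{\tau-1}^2<\mu$.

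\paragraph{Blocks that stay sound.} If $\tau^*<T$, then $(\bar a_{\tau^*},[m])$ is $\mu$-hard, and so $\sum_j\omega_j(\bar a_{\tau^*})\le R$. If $\tau^*=T$, this sum is at most $Ada_T$. By Lemma~\ref{lem:sound}, the blocks that are sound after epoch $\tau^*$ have total error at most $C(R+n^{-\kappa})$.

\paragraph{Blocks that are lost.} Let $u_\tau$ be the number of blocks that are not sound after epoch $\tau$. Fix $1\le\tau\le\tau^*$, and let $\mathcal S$ be the set of blocks that are sound after epoch $\tau-1$. Let $v_\tau$ count the blocks of $\mathcal S$ with $\rho_j>a_\tau$. Let $\mathcal D$ consist of the blocks of $\mathcal S$ with an uncovered term in epoch $\tau$.

By Lemma~\ref{lem:fit}(iii), Lemma~\ref{lem:count} applies to the blocks with $\varsigma=\sigma^2/a_\tau^2$ and $\nu'=2^{-r}\nu$. Suppose $|\mathcal D|>u_{\tau-1}$, and let $J$ be the set it provides. Lemma~\ref{lem:sound} and the inequalities $a_\tau\le\bar a_{\tau-1}\le4Aa_\tau$ give
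\[
\max\{|J|,\sigma^2/\bar a_{\tau-1}^2\}\min_{j\in J}N_j(\bar a_{\tau-1})\ge c\nu/\Lambda\ge\mu,
\]
if the constant in $\mu$ is large. So $(\bar a_{\tau-1},J)$ is $\mu$-hard. The first factor on the left is smaller than $\mu$, which forces $N_j(\bar a_{\tau-1})\ge2$ and $\omega_j(\bar a_{\tau-1})=\bar a_{\tau-1}$ on $J$. Hence $a_\tau|\mathcal D|\le\bar a_{\tau-1}|J|\le R$.

In either case $|\mathcal D|\le u_{\tau-1}+R/a_\tau$, and so $u_\tau\le2u_{\tau-1}+R/a_\tau+v_\tau$. Crowding out can thus at most double the number of lost blocks in an epoch, while the accuracy improves by a factor of four:
\[
a_\tau u_\tau\le\tfrac12a_{\tau-1}u_{\tau-1}+R+a_\tau v_\tau.
\]
For $\tau\le\tau^*$ we have $a_\tau\ge\sigma/(4A\sqrt\mu)\ge2^{r+1}\sigma/\sqrt n$. A block counted in $v_\tau$ therefore has
\[
a_\tau\le2\Big(\rho_j-\frac{2^r\sigma}{\sqrt n}\Big)\le2\sum_{e\in\cE,\,e\subseteq B_j}\Big(\|f_e-f_{0,e}\|_\infty-\frac\sigma{\sqrt n}\Big)_+.
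\]
No block is counted twice, so $\sum_{\tau\le\tau^*}a_\tau v_\tau\le2\varepsilon$. Summing the recursion from $u_0=0$ gives $\sum_{\tau\le\tau^*}a_\tau u_\tau\le2TR+4\varepsilon$.

A block lost in epoch $\tau$ was sound after epoch $\tau-1$, and its candidate set has not grown since. By Lemma~\ref{lem:sound}, its final error is at most $Ca_\tau$. The lost blocks thus have total error at most $C(TR+\varepsilon)$. Since $T\le C\Lambda$, the theorem follows.\qed

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:passive}}

We hide one deep bump in each of many terms. To defeat noiseless queries, we also add a shallow random bump at every possible location.

\begin{lemma}\label{lem:lower}
Assume (A1). Let $a\in(0,1]$, $N\ge2$ and $K'\ge1$, and let $e_1,\ldots,e_s$ be disjoint terms. For each $j$, let $z_{j,1},\ldots,z_{j,N}\in[0,1]^{e_j}$ have mutual distances at least $h:=a^{1/\alpha}$. Suppose that for all $i_1,\ldots,i_s$ there is a point $x$ with $x_{e_j}=z_{j,i_j}$ for every $j$ and $f_0(x)\le f_0^*+K'sa$. Assume one of the following:
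\begin{enumerate}
\item[(i)] $sN\ge Cn\log n$;
\item[(ii)] $\sigma^2N/a^2\ge Cn$;
\item[(iii)] the algorithm is passive, all $|e_j|=r$, and $\sigma^2\ge Cna^{2+r/\alpha}$.
\end{enumerate}
Then $\Pr_f[\sL(\hat x_n;f)\ge sa]\ge1/32$ for some $f\in\cU_n(f_0,Csa)$. Here $C$ and the required size of $M$ depend only on $\alpha,r,K'$.
\end{lemma}
\begin{proof}
In each dimension up to $r$, fix a smooth function $0\le\phi\le1$ with $\phi(0)=1$ and support in $\{\|x\|<1/2\}$. Let $\varphi_{j,i}(x):=a\phi((x_{e_j}-z_{j,i})/h)$. For fixed $j$ these functions have disjoint supports. Put $\Gamma:=16(K'+2)$ and $\gamma^{-2}:=8\log(64sN)$, and draw
\[
f=f_0+\sum_{j,i}\theta_{j,i}\varphi_{j,i},\qquad\theta_{j,i}:=-\Gamma\,\mathbb I[\iota_j=i]+\gamma\zeta_{j,i}.
\]
Here $\zeta_{j,i}\sim\mathcal N(0,1)$, the index $\iota_j$ equals $0$ with probability $1/2$ and is otherwise uniform on $[N]$, and all these variables are independent. The event $\Omega:=\{\max|\gamma\zeta_{j,i}|\le1/2\}$ has probability at least $31/32$. On $\Omega$, the perturbation of each term has bounded H\"older norm and sup-norm at most $(\Gamma+1)a$. So $f\in\cU_n(f_0,(\Gamma+1)sa)$.

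Say that $j$ is \emph{missed} if $\iota_j\ne0$ and $\varphi_{j,\iota_j}(\hat x_n)=0$, and let $X$ be the number of missed indices. Compare $\hat x_n$ with a point from the hypothesis that passes through the centers of all the deep bumps. On $\Omega$, the shallow bumps change the value at each of the two points by at most $sa/2$. Hence
\begin{equation}
\sL(\hat x_n;f)\ge\Gamma aX-(K'+1)sa.
\label{eq:missed}
\end{equation}

Let $P_{j,i}$ be the law of the queries, responses and output given $\iota_j=i$. We claim that
\begin{equation}
\frac1{sN}\sum_{j=1}^s\sum_{i=1}^N\kl(P_{j,0}\|P_{j,i})\le\frac18.
\label{eq:kl}
\end{equation}
By convexity of the divergence, we may condition on the other indices $\iota_{j'}$ and on the internal randomness of the algorithm.

In case (i), condition on the observation noise as well. Query $t$ then reveals a linear functional of $\theta$ whose coefficient vector is determined by the past. Orthonormalize these vectors in order to obtain $v_1,\ldots,v_n$, with $v_t=0$ when a vector lies in the span of its predecessors. The responses are equivalent to the sequence $\langle v_t,\theta\rangle$. Given $\iota$ and the past, and when $v_t\ne0$, its next entry is Gaussian with variance $\gamma^2$. Changing $\iota_j$ from $0$ to $i$ shifts the mean by $-\Gamma v_t(j,i)$. The chain rule and $\Pr[\iota_j=0]=1/2$ give
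\[
\kl(P_{j,0}\|P_{j,i})\le\frac{\Gamma^2}{2\gamma^2}\E\Big[\sum_tv_t(j,i)^2\,\Big|\,\iota_j=0\Big]\le\frac{\Gamma^2}{\gamma^2}\E\sum_tv_t(j,i)^2.
\]
Since $\sum_t\|v_t\|_2^2\le n$, the average in (\ref{eq:kl}) is at most $8\Gamma^2n\log(64sN)/(sN)$. This is at most $1/8$ under (i).

In the other cases, condition on $\zeta$ instead. The chain rule bounds $\kl(P_{j,0}\|P_{j,i})$ by
\[
\frac{\Gamma^2}{2\sigma^2}\E\Big[\sum_t\varphi_{j,i}(x_t)^2\,\Big|\,\iota_j=0\Big].
\]
Under (ii), use $\sum_i\varphi_{j,i}^2\le a^2$. Under (iii), use $\E\varphi_{j,i}(x_t)^2\le a^2h^r$. This proves (\ref{eq:kl}).

For each $j$, the output lies in the support of at most one $\varphi_{j,i}$. By Pinsker's and Jensen's inequalities, the average over $(j,i)$ of $P_{j,i}[\varphi_{j,i}(\hat x_n)=0]$ is at least $1-1/N-1/4\ge1/4$. So $\E X\ge s/8$. Since $X\le s$, we get $\Pr[X\ge s/16]\ge1/16$. Intersecting with $\Omega$ and using (\ref{eq:missed}) gives $\Pr[\Omega,\ \sL\ge sa]\ge1/32$. Some realization of $f$ in $\Omega$ therefore has the stated property.
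\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n':=Cn\log n$, and assume $\varepsilon_n>0$. Choose an $n'$-hard pair $(a,J)$ with $W:=\sum_{j\in J}\omega_j(a)\ge\varepsilon_n/2$. If $|J|\ge n'$, we may take $a=1$. Let $N:=\min_{j\in J}N_j(a)$.

If $N\ge2$, then $W=a|J|$. In each block of $J$, take the term that attains $N_j(a)$ and $N$ points of its packing. Since different blocks do not interact, Lemma~\ref{lem:lower} applies with $K'=1$, under (i) or (ii). This proves the claim.

If $N=1$, then $a<1$, so $|J|<n'$ and $\sigma^2/a^2\ge n'$. For each $j\in J$, write $\omega=\omega_j(a)$. Choose $x,x'\in L_j(\omega)$ and a coordinate $i$ with $x_i'-x_i\ge\omega a^{1/\alpha-1}$, and let
\[
\varphi_j(z):=8a\tanh\big((z_i-x_i)/a^{1/\alpha}\big).
\]
This function has bounded H\"older norm, and $\|\varphi_j\|_\infty\le8a\le\sigma/\sqrt n$. So $f=f_0+\sum_{j\in J}\pm\varphi_j$ lies in $\cU_n(f_0,0)$ for every choice of signs. Since $2\tanh v\ge\min\{v,1\}$ for $v\ge0$, we have $\varphi_j(x')-\varphi_j(x)\ge4\omega$.

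Compare an arbitrary point with $x$ under the sign $+$, and with $x'$ under the sign $-$. Its two block errors sum to at least $\varphi_j(x')-\varphi_j(x)-2\omega\ge2\omega$. Now draw the signs independently and uniformly. The divergence caused by flipping one sign is at most $n(16a)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, block $j$ has error at least $\omega_j(a)$ with probability at least $1/4$. The sum of $\omega_j(a)$ over the blocks where this happens lies in $[0,W]$ and has mean at least $W/4$. It is therefore at least $W/8$ with probability at least $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Each block with $N_j(a)\ge2$ has two points of $L_j(a)$ at distance at least $a^{1/\alpha}$. Apply Lemma~\ref{lem:lower}(iii) to these blocks with $e_j=B_j$, $N=2$ and $K'=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}

\paragraph{Part (a).} Write $\Delta:=f_0-f_0^*$, $\rho_e:=\|f_e-f_{0,e}\|_\infty$, $\rho:=\sum_e\rho_e$ and $R:=R^\circ_\mu(f_0)$. We take $A_0\ge\max\{1,2C_1\}$. The constant in $\mu$ may depend on $A_0$, but the constants written as $C$ in this proof do not.

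Consider one sweep with anchor $o$. For relevant $i$, define the local error
\[
\ell_i:=\sum_{j\sim i}\Delta_j(o_j)+\sum_{e\ni i}\rho_e,\qquad\text{so that}\qquad\sum_i\ell_i\le rK\Delta(o)+r\rho.
\]
We have $g_{\{i\}}(z)=f(z,o_{-i})-f(o)$. Replacing $f$ by $f_0$ changes this by at most $2\sum_{e\ni i}\rho_e$. Moving all non-neighbors of $i$ to their values in $x^0$ does not change it. So (A3) gives
\begin{equation}
K^{-1}\Delta_i(z)-2K\ell_i\le g_{\{i\}}(z)\le K\Delta_i(z)+2K\ell_i.
\label{eq:profile}
\end{equation}

We first count the uncovered terms. Call a term \emph{calm} in epoch $\tau$ if $\ell_i\le A_0a_\tau$ for all its variables, and let $u_\tau$ be the number of other terms. Summing a geometric series,
\begin{equation}
\sum_\tau a_\tau u_\tau\le2^{r+1}A_0^{-1}\sum_i\ell_i.
\label{eq:calm}
\end{equation}
At the start of an epoch $\tau\ge2$, every $z\in S_i$ has $g_{\{i\}}(z)\le(A_0+C_1)a_{\tau-1}\le8A_0a_\tau$. If $i$ belongs to a calm term, (\ref{eq:profile}) gives $\Delta_i(z)\le\tilde a_\tau:=\min\{1,10K^2A_0a_\tau\}$. This also holds for $\tau=1$, where $\tilde a_1=1$. So a calm term has $p_e\le C(A_0)N_e^\circ(\tilde a_\tau)$.

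Apply Lemma~\ref{lem:count} with the calm terms as $\mathcal S$ and the uncovered calm terms as $\mathcal D$. Either $|\mathcal D|\le u_\tau$, or $\mathcal D$ lies in a set $J$ such that $(\tilde a_\tau,J)$ is admissible in the definition of $R_\mu^\circ$. In the second case $a_\tau|\mathcal D|\le R$. Consequently
\begin{equation}
\#\{\text{terms uncovered in epoch }\tau\}\le2u_\tau+R/a_\tau.
\label{eq:uncovered}
\end{equation}

Next fix $x\in G^d$ and a term $e$. Let $\tau$ be the first epoch in which $\hat f_e(x_e)$ is not overwritten, or $T+1$ if there is none. The final value satisfies $|\hat f_e(x_e)-g_e(x_e)|\le Ca_\tau$, because any later overwriting is at a finer accuracy. If $\tau\le T$, there are two possibilities. Either $e$ is uncovered in epoch $\tau$, or some $x_i$ with $i\in e$ was removed in epoch $\tau-1$. In that epoch $e$ was covered, and hence so was $\{i\}$. A removal therefore means $g_{\{i\}}(x_i)>(A_0-C_1)a_{\tau-1}\ge A_0a_\tau$, and (\ref{eq:profile}) gives $a_\tau\le2K(\Delta_i(x_i)+\ell_i)/A_0$.

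Sum over the terms, using (\ref{eq:calm}), (\ref{eq:uncovered}), (A3) and $\hat f_e\equiv0$ for $e\notin\cE$. For all $x\in G^d$ we obtain
\[
|\hat f(x)+f(o)-f(x)|\le\frac C{A_0}\big(\Delta(x)+\Delta(o)+\rho\big)+C(TR+da_T).
\]
Apply this at the new anchor $o'$ and at the grid point nearest to $x^0$, where $\Delta\le Cda_T$. Since $o'$ minimizes $\hat f$ and $\|f-f_0\|_\infty\le\rho$, a large enough constant $A_0$ gives
\[
\Delta(o')\le\tfrac12\Delta(o)+C(TR+\rho+da_T).
\]
Initially $\Delta(o)\le d$. After $2T$ sweeps, $\sL(o;f)\le\Delta(o)+2\rho\le C(TR+\rho+n^{-\kappa})$. Finally,
\[
\rho\le\varepsilon+2M|\cE|\min\{1,\sigma/\sqrt n\}\le\varepsilon+2MR,
\]
because for $\sigma>0$ the pair $(\min\{1,\sigma/\sqrt n\},\cE)$ is admissible in the definition of $R^\circ_n$. This proves (a).

\paragraph{Part (b).} Let $n':=Cn\log n$. We may assume $R^\circ_{n'}(f_0)>0$. Take an admissible pair $(a,J)$ with $a|J|\ge R^\circ_{n'}(f_0)/2$. A term meets at most $r2^r$ terms, so $J$ contains $s\ge|J|/(r2^r)$ disjoint terms. In each of them, take $N:=\min_{e\in J}N_e^\circ(a)\ge2$ points from the product of the packings of its variables. Complete any choice of these points by $x^0$ in the remaining coordinates. By (A3), the resulting point has $\Delta\le Krsa$. Lemma~\ref{lem:lower} applies with $K'=Kr$, under (i) or (ii).\qed

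\section{Conclusion}

For additive functions with bounded blocks, the local difficulty of noisy optimization is given, up to logarithms, by one formula in the level sets of the blocks. The blocks share the cost of the noise, and an algorithm that is not told the decomposition does as well as one that is. The same holds on connected graphs of bounded degree under the growth conditions of Theorem~\ref{thm:graph}.

Three questions remain open. We have not determined the sharp logarithmic factors or the dependence on $r$. We do not know the local rate on a connected graph when (A3) fails, for example when two distant ground states compete. Finally, our algorithms take the smoothness as an input, and we do not know the price of adapting to a different unknown smoothness in every block.

\appendix

\section{Some concentration inequalities}

\begin{lemma}[Median of means]\label{lem:mom}
For i.i.d.\ samples with variance at most $v$, the median of $q$ means of $b$ samples each is within $2\sqrt{v/b}$ of the expectation with probability at least $1-e^{-q/8}$.
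\end{lemma}
\begin{proof}
By Chebyshev's inequality, each mean violates the bound with probability at most $1/4$. Apply Hoeffding's inequality to the number of violations.
\end{proof}

\begin{lemma}[Bonami; see {\cite[Chapter 9]{odonnell}}]\label{lem:bonami}
If $F$ is a polynomial of degree at most $r$ and $\xi$ is uniform on $\{-1,1\}^d$, then $\E F(\xi)^4\le9^r(\E F(\xi)^2)^2$.
\end{lemma}

\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Write $a=a_\tau$ and $h=h_\tau$. On a cell, let $\Pi$ be the Taylor polynomial of $g$ of degree $k-1$ at its center. Then $|g-\Pi|\le Ca$ on the cell, and $\|\nabla(g-\Pi)\|\le Ca/h$ if $\alpha>1$. Interpolation reproduces $\Pi$, so $E=I_\tau(\hat g-\Pi)+(\Pi-g)$. The first summand is a polynomial bounded by $Ca$ at the nodes. By rescaling and equivalence of norms, it is bounded by $Ca$ on the cell and its gradient is bounded by $Ca/h$. This proves the first bound. It also proves the second when $\alpha\le1$, when $\|x-x'\|\ge h$, or when $x$ and $x'$ lie in one cell.

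In the remaining case, the cells containing $x$ and $x'$ are equal or adjacent in each coordinate. They share a point whose coordinates lie between those of $x$ and $x'$. The two interpolants agree there, because their restrictions to the common face are determined by the nodes on that face. Pass through this point and use the gradient bound in each cell.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Let $a_*$ be the bracket in (\ref{eq:poly}). Every $n$-hard pair satisfies $\max\{m,\sigma^2/a^2\}a^{\beta-r/\alpha}\ge cn$, and so $a\le Ca_*$. Since $\omega_j(a)\le a$, this gives $R_n\le Cma_*$. Conversely, for $a=ca_*$ with $c$ small, the pair $(a,[m])$ is $n$-hard and all $N_j(a)\ge2$. Hence $R_n\ge cma_*$.

(b) Here $\diam L_j(\epsilon)\asymp\sqrt\epsilon$ on $[0,1]$. Since $\alpha\ge2$, it follows that $1\le N_j(a)\le C$ and $\omega_j(a)\asymp a^{2-2/\alpha}$. When $n/m$ exceeds a large constant, every $n$-hard pair has $a\le C\sigma/\sqrt n$. For $\sigma>0$, the pair $(\sigma/\sqrt n,[m])$ is $n$-hard. The claim follows.
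\end{proof}

\begin{thebibliography}{99}\small
\bibitem{at} A.~Akhavan and A.~B. Tsybakov. Gradient-free stochastic optimization for additive models. arXiv preprint, 2025.
\bibitem{bd} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Applied and Computational Harmonic Analysis}, 2009.
\bibitem{bmss} S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari. $\mathcal X$-armed bandits. \emph{Journal of Machine Learning Research}, 2011.
\bibitem{gardner} J.~Gardner, C.~Guo, K.~Weinberger, R.~Garnett, and R.~Grosse. Discovering and exploiting additive structure for Bayesian optimization. In \emph{AISTATS}, 2017.
\bibitem{hw} R.~B. Heckendorn and A.~H. Wright. Efficient linkage discovery by limited probing. \emph{Evolutionary Computation}, 2004.
\bibitem{hkm} J.~Horowitz, J.~Klemel\"a, and E.~Mammen. Optimal estimation in additive regression models. \emph{Bernoulli}, 2006.
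\bibitem{hotelling} H.~Hotelling. Some improvements in weighing and other experimental techniques. \emph{Annals of Mathematical Statistics}, 1944.
\bibitem{kandasamy} K.~Kandasamy, J.~Schneider, and B.~P\'oczos. High dimensional Bayesian optimisation and bandits via additive models. In \emph{ICML}, 2015.
\bibitem{ksu} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.
\bibitem{kuo} F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski. On decompositions of multivariate functions. \emph{Mathematics of Computation}, 2010.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{paquier} T.~Paquier, A.~B. Tsybakov, F.~Portier, and M.~M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
\bibitem{pt} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 1990.
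\bibitem{pp} M.~Potfer and V.~Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
\bibitem{pw} E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.
\bibitem{rolland} P.~Rolland, J.~Scarlett, I.~Bogunovic, and V.~Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. In \emph{AISTATS}, 2018.
\bibitem{stobbe} P.~Stobbe and A.~Krause. Learning Fourier sparse set functions. In \emph{AISTATS}, 2012.
\bibitem{stone} C.~J. Stone. Additive regression and other nonparametric models. \emph{Annals of Statistics}, 1985.
\bibitem{tv} H.~Tyagi and J.~Vyb\'iral. Learning general sparse additive models from point queries in high dimensions. \emph{Constructive Approximation}, 2019.
\bibitem{wbs} Y.~Wang, S.~Balakrishnan, and A.~Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
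\bibitem{zhao} R.~Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
\bibitem{zhu} Y.~Zhu, S.~Chatterjee, J.~Duchi, and J.~Lafferty. Local minimax complexity of stochastic convex optimization. In \emph{NeurIPS}, 2016.
\bibitem{ziomek} J.~Ziomek and H.~Bou-Ammar. Are random decompositions all we need in high dimensional Bayesian optimisation? In \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
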